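\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\fml}[1]{\mathcal{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\waxp}{\mathsf{WAXp}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\code}{\mathsf{code}}

\begin{document}

\title{Feature Relevancy in Ordered Decision Diagrams:\\ Hardness \& Optimal Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Feature Relevancy in Ordered Decision Diagrams}
\institute{}
\maketitle

\begin{abstract}
A feature is relevant for a prediction if it belongs to at least one abductive explanation of that prediction. Deciding relevancy is known to be NP-complete for free binary decision diagrams, but the case of ordered diagrams (OBDDs) was left open. This paper proves that relevancy is NP-complete for OBDDs, even for classifiers whose width is linear under every variable order. The paper then determines how the complexity depends on the width $w$ and on a bound $k\ge1$ on the number of features in which the classifier is not monotonic. All relevant features can be computed in time quasi-linear in $\sum_{j\le 2^k}\binom{w}{j}$ and linear in the number of features. Under the strong exponential time hypothesis, the exponent of this bound is optimal, whether $k$ is constant or grows with $w$. In particular, the bounds $2^w$ and, for fixed $k$, $w^{2^k}$ are tight. The paper also shows that the explanations of an OBDD prediction cannot be enumerated in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$.
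\end{abstract}

\section{Introduction}\label{sec:intro}

Decisions made by machine learning (ML) models increasingly have to be justified to the people they affect. Formal explainability does this with abductive explanations, which are minimal sets of features whose values entail the prediction~\cite{shih,inms}. A prediction may have exponentially many such explanations. An auditor who is concerned about a sensitive feature must therefore ask whether that feature is \emph{relevant}, i.e.\ whether any one of the explanations uses it. A common strategy for making explainability queries tractable is to compile the classifier into an ordered binary decision diagram (OBDD) or a sentential decision diagram (SDD)~\cite{shih,sdd}.

Huang, Cooper, Morgado, Planes and Marques-Silva~\cite{source} proved that relevancy is NP-complete for monotonic classifiers and for free binary decision diagrams (FBDDs). Their diagrams read the features in two different orders, and so their proof does not apply to OBDDs or SDDs. Capdevielle and Cifuentes~\cite{capdevielle} later noted that the case of OBDDs was still open.

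This paper shows that relevancy is NP-complete for OBDDs and SDDs, even when the classifier has a small OBDD under every variable order (Proposition~\ref{prop:everyorder}). It then gives matching upper and lower bounds. Consider an OBDD of width $w$ on $m$ features, which is increasing or decreasing in each feature with at most $k\ge1$ exceptions, and let
\begin{equation}\label{eq:W}
W(w,k)=\sum_{j=1}^{\min(w,2^k)}\binom{w}{j}.
\end{equation}
With $W=W(w,k)$, all relevant features can be computed in time $mW(\log W)^{O(1)}$ (Proposition~\ref{prop:alg}). The main result is that time $W^{1-\varepsilon}m^{O(1)}$ is impossible under the strong exponential time hypothesis, over the whole range from constant $k$ to unrestricted $k$ (Proposition~\ref{prop:seth}). Thus each additional non-monotonic feature doubles the optimal exponent of $w$, until the cost levels off at $2^w$. For fixed $k$, the exponent $2^k$ is also optimal for SDDs. Moreover, the paper shows that the explanations of an OBDD prediction cannot be enumerated in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$ (Corollary~\ref{cor:enum}).

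Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:theory} contains the membership results, the hardness results and the lower bounds, and Section~\ref{sec:alg} describes the matching algorithm for OBDDs. Earlier work is discussed in Section~\ref{sec:relw}, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsubsection{Complexity assumptions \& notation.}
Logarithms are in base 2, and $[n]=\{1,\ldots,n\}$. For a condition $\gamma$, $[\gamma]$ is 1 if $\gamma$ holds and 0 otherwise. Vectors and boolean functions are compared pointwise. Running times refer to the word RAM.

The \emph{strong exponential time hypothesis} (SETH)~\cite{ip} states that for every $\varepsilon>0$ there is a $d$ such that satisfiability of CNF formulas with $n$ variables and clauses of size at most $d$ cannot be decided in time $O((2-\varepsilon)^n)$.

An instance of Hitting Set is a family $\fml{E}$ of nonempty subsets of $[n]$ together with a bound. It asks whether a set of size within the bound meets every member of $\fml{E}$. We use two facts about this problem.
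\begin{enumerate}[nosep,label=(H\arabic*),leftmargin=*]
\item It is NP-complete when $\fml{E}$ is the edge set of a graph of maximum degree 3~\cite{gjs}.
\item Under SETH, for every $\varepsilon>0$ there is a $d$ such that it cannot be decided in time $O((2-\varepsilon)^n)$ for families of sets of size at most $d$~\cite{cygan}.
\end{enumerate}

\subsection{Classification Problems}

A classifier has a set $\fml{F}$ of $m$ boolean features, and computes a non-constant function $\kappa:\{0,1\}^{\fml{F}}\to\{0,1\}$. We identify a feature with its variable. An \emph{instance} is a pair $(\mbf{v},c)$ with $c=\kappa(\mbf{v})$.

Feature $i$ is \emph{positive} in a boolean function $f$ if $f|_{x_i=0}\le f|_{x_i=1}$, and \emph{negative} if $f|_{x_i=0}\ge f|_{x_i=1}$. It is \emph{binate} if it is neither. A classifier is \emph{monotonic} if all of its features are positive.

\subsection{Examples of Classifiers}

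\subsubsection{OBDD classifiers.}
Fix an order of the features. An OBDD~\cite{bryant} has nodes arranged in levels $0,\ldots,m$. Level 0 consists of the root, and level $m$ consists of terminals labeled 0 or 1. A node $u$ of level $j-1$ tests the $j$-th feature, and has successors $u^0$ and $u^1$ in level $j$. Every node is reachable from the root, and computes a function of the features not yet read. The \emph{width} is the largest number of nodes in a level.

An OBDD with $N$ nodes whose edges may skip levels is put in this form, with width at most $N$, in time $O(mN)$. An FBDD only requires that each path test each feature at most once, in any order.

\subsubsection{d-DNNF classifiers.}
A d-DNNF is a circuit of AND and OR nodes over literals and constants. The children of an AND node share no variables, and the children of an OR node share no models. The models of a d-DNNF of size $N$ can be counted in time $Nm^{O(1)}$~\cite{map}.

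A \emph{vtree} is a binary tree whose leaves are the features. A d-DNNF is \emph{structured} by a vtree if each AND node has two children, whose variables lie respectively in the left and right subtrees of some vtree node. Two d-DNNFs of sizes $N_1$ and $N_2$ that are structured by the same vtree can be conjoined in time $N_1N_2m^{O(1)}$, and the result is again a d-DNNF structured by that vtree~\cite{pd}. Up to a linear change in size, every OBDD is an SDD, and every SDD is a structured d-DNNF~\cite{sdd}.

\subsubsection{Running example.}
One small classifier illustrates the definitions and the algorithm.

\begin{example}\label{ex:run}
Let $\kappa_1=(\neg x_1\land x_2)\lor(x_1\land((x_2\land x_3)\lor x_4))$, with instance $((0,0,0,0),0)$. Feature 1 is binate, and the other features are positive. For the order $1,2,3,4$, there is an OBDD of width 4.
\end{example}

\subsection{Formal Explainability}

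A set $\fml{X}\subseteq\fml{F}$ is a \emph{weak abductive explanation} of $(\mbf{v},c)$, written $\waxp(\fml{X})$, if $\kappa(\mbf{x})=c$ for every $\mbf{x}$ that agrees with $\mbf{v}$ on $\fml{X}$. An \emph{abductive explanation} (AXp) is a subset-minimal such set~\cite{shih,inms}.

It is convenient to move the instance to the origin. Define
\begin{equation}\label{eq:f}
f(\mbf{x})=[\kappa(\mbf{v}\oplus\mbf{x})\ne c]
\qquad\text{and}\qquad
f\up(\mbf{x})=\bigvee\nolimits_{\mbf{x}'\le\mbf{x}}f(\mbf{x}').
\end{equation}
The function $f\up$ is monotonic. Writing $\mbf{1}_{\fml{S}}$ for the indicator vector of $\fml{S}$, we have
\begin{equation}\label{eq:waxp}
\waxp(\fml{X})\quad\text{iff}\quad f\up(\mbf{1}_{\fml{F}\setminus\fml{X}})=0 .
\end{equation}
The functions $f$ and $\kappa$ have the same binate features. An OBDD for $\kappa$ becomes one for $f$ by exchanging the successors of the nodes that test a feature with $v_i=1$, and by exchanging the terminal labels if $c=1$. All of our reductions use the instance $(\mbf{0},0)$, for which $f=\kappa$.

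Let $\fml{B}$ be the set of binate features of $f$, let $\fml{P}$ be the set of its positive features, and let $\fml{N}$ contain the remaining features, which are negative. To maximize $f$ below $\mbf{x}$, one can keep the features of $\fml{P}$ unchanged and set those of $\fml{N}$ to 0. Hence,
\begin{equation}\label{eq:unate}
f\up(\mbf{x})=\bigvee\nolimits_{\mbf{z}\le\mbf{x}_{\fml{B}}}
f(\mbf{z},\mbf{x}_{\fml{P}},\mbf{0}_{\fml{N}}).
\end{equation}

\begin{example}\label{ex:axp}
For Example~\ref{ex:run}, $f\up=x_2\lor(x_1\land x_4)$. By~\eqref{eq:waxp}, the AXp's are $\{1,2\}$ and $\{2,4\}$.
\end{example}

\section{Feature Relevancy: Theory}\label{sec:theory}

This section first identifies cases in which relevancy is tractable. It then proves NP-hardness for OBDDs, and finally establishes lower bounds on the running time.

\subsection{Defining Relevancy}

\begin{definition}[Feature Relevancy~\cite{source}]
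A feature $t$ is \emph{relevant} for an instance if some AXp of the instance contains $t$. Given a classifier, an instance and a feature $t$, the feature relevancy problem (FRP) asks whether $t$ is relevant.
\end{definition}

In the running example, features 1, 2 and 4 are relevant. Feature 3 is not, although $\kappa_1$ depends on it. The next statement rephrases an observation from~\cite{source}.

\begin{proposition}\label{prop:dep}
Feature $t$ is relevant iff $f\up$ depends on $x_t$.
\end{proposition}

\begin{proof}
By~\eqref{eq:waxp} and monotonicity, $f\up$ depends on $x_t$ iff some set $\fml{X}\ni t$ satisfies $\waxp(\fml{X})$ and $\neg\waxp(\fml{X}\setminus\{t\})$. An AXp that contains $t$ is such a set. Conversely, such a set includes an AXp. That AXp is not a subset of $\fml{X}\setminus\{t\}$, and so it contains $t$. \qed
\end{proof}

\subsection{Feature Relevancy: Membership Results}

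\begin{proposition}[Relevancy for d-DNNFs~\cite{source}]\label{prop:np}
For d-DNNF classifiers, FRP is in NP.
\end{proposition}

When few features are binate, model counting gives more.

\begin{proposition}\label{prop:count}
For d-DNNF classifiers without binate features, FRP is in P. For each fixed $k\ge1$, FRP can be decided in time $N^{2^k}m^{O(1)}$ for structured d-DNNF classifiers of size $N$ with at most $k$ binate features.
\end{proposition}

\begin{proof}
Write $\#g$ for the number of models of $g$. Renaming literals gives a circuit for $g(\mbf{x})=\kappa(\mbf{v}\oplus\mbf{x})$, and $f$ is either $g$ or $1-g$.

We first find $\fml{B}$, $\fml{P}$ and $\fml{N}$. If no feature is binate, it suffices to compare the model counts of the cofactors $g_0=g|_{x_i=0}$ and $g_1=g|_{x_i=1}$, for each feature $i$. In the structured case, $g_0\le g_1$ iff $\#(g_0\land g_1)=\#g_0$, and symmetrically for $g_1\le g_0$. These tests take time $N^2m^{O(1)}$.

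Since $f\up|_{x_t=0}\le f\up|_{x_t=1}$, Proposition~\ref{prop:dep} shows that $t$ is relevant iff these two functions have different numbers of zeros. We count the zeros separately for each of the at most $2^k$ values of $\mbf{x}_{\fml{B}}$. By~\eqref{eq:unate},
\[
1-f\up(\mbf{x})=\prod\nolimits_{\mbf{z}\le\mbf{x}_{\fml{B}}}
\bigl(1-f(\mbf{z},\mbf{x}_{\fml{P}},\mbf{0}_{\fml{N}})\bigr).
\]
Each factor is either a restriction of $g$, or 1 minus such a restriction. The product thus expands into at most $2^{2^k}$ signed terms, each a conjunction of at most $2^k$ restrictions of $g$. A restriction only replaces literals by constants, and so it preserves the vtree. Hence, in the structured case, each term can be built and counted, with $x_t$ fixed, in time $N^{2^k}m^{O(1)}$. If $\fml{B}=\emptyset$, there is a single factor, so that no conjunction and no vtree is needed. \qed
\end{proof}

\subsection{Feature Relevancy: Hardness Results}

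The first reduction uses a threshold function that is modified at a few points. Such a function has a small OBDD whatever order is chosen.

\begin{proposition}\label{prop:everyorder}
FRP is NP-hard for OBDD classifiers, even for classifiers that have an OBDD of width at most $5m$ under every order of the features.
\end{proposition}

\begin{proof}
Consider an instance of Hitting Set with family $\fml{E}$ over $[n]$ and bound $n-\theta$, where we may assume $1\le\theta\le n$. The features are $x_0,x_1,\ldots,x_n$, and the target is $x_0$. Let $S(\mbf{x})=\{i\in[n]\mid x_i=1\}$, and define
\[
\kappa(\mbf{x})=[S(\mbf{x})\in\fml{E}]\lor\bigl(x_0\land[\,|S(\mbf{x})|\ge\theta\,]\bigr).
\]
Then $\kappa(\mbf{0})=0$, and for the instance $(\mbf{0},0)$,
\begin{equation}\label{eq:hs}
f\up(\mbf{x})=[S(\mbf{x})\text{ includes a member of }\fml{E}]
\lor\bigl(x_0\land[\,|S(\mbf{x})|\ge\theta\,]\bigr).
\end{equation}
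This function depends on $x_0$ iff some set of size at least $\theta$ includes no member of $\fml{E}$. The complements of such sets are exactly the hitting sets of size at most $n-\theta$. By Proposition~\ref{prop:dep}, the reduction is correct.

Now fix any order. At a given level, let $R\subseteq[n]$ index the features other than $x_0$ that have been read, and let $T=S(\mbf{x})\cap R$. If $T=E\cap R$ for some $E\in\fml{E}$, then the current node records $T$. Otherwise it records only $|T|$. In the latter case the condition also fails at all later levels, and in particular $S(\mbf{x})\notin\fml{E}$. The node also records $x_0$, once that feature has been read.

This information can be updated from level to level, and at the last level it determines $\kappa(\mbf{x})$. We thus obtain, in polynomial time, an OBDD of width at most $2(|\fml{E}|+n+1)$. For the instances of (H1), $|\fml{E}|\le3n/2$, and the width is at most $5n+2\le5m$. \qed
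\end{proof}

Together with Proposition~\ref{prop:np}, this gives:

\begin{corollary}
FRP is NP-complete for OBDD, SDD and structured d-DNNF classifiers.
\end{corollary}

The reduction adds only one feature, and so it also shows that trying all $2^m$ sets of features is essentially optimal.

\begin{corollary}\label{cor:m}
Under SETH, there is no $\varepsilon>0$ for which FRP can be decided in time $(2-\varepsilon)^mN^{O(1)}$, either for OBDD classifiers of size $N$, or for monotonic classifiers given by circuits of size $N$.
\end{corollary}

\begin{proof}
For sets of size at most $d$, the OBDD above has $m=n+1$ features and size $n^{O(d)}$. The function~\eqref{eq:hs} is a monotonic classifier with a circuit of size $n^{O(d)}$, and it has the same AXp's for $(\mbf{0},0)$. In either case, the assumed algorithm would decide Hitting Set in time $O((2-\varepsilon/2)^n)$ for every $d$, contradicting (H2). \qed
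\end{proof}

Relevancy stays hard when all the explanations that avoid the target are known.

\begin{proposition}\label{prop:list}
FRP is NP-hard for OBDD classifiers, even if all the AXp's that do not contain the target have size 2 and are listed in the input.
\end{proposition}

\begin{proof}
Let $\Phi$ be a CNF formula with nonempty clauses $\omega_1,\ldots,\omega_M$, where $M\ge2$. The features are the target $x_0$, selectors $z_1,\ldots,z_M$, and one feature $y_\ell$ for each literal $\ell$ over the variables of $\Phi$. With $\xi$ ranging over these variables, let
\[
A=\bigwedge\nolimits_{\xi}(y_\xi\lor y_{\neg\xi})
\qquad\text{and}\qquad
T_s=\bigwedge\nolimits_{\ell\in\omega_s}y_{\neg\ell}.
\]
Define $\kappa$ to be $x_0\land A$ if no selector is 0, to be $T_s\land A$ if $z_s$ is the only selector that is 0, and to be 0 otherwise. The instance is $(\mbf{0},0)$.

An OBDD reads $x_0$ and the selectors first, recording $x_0$ until a zero selector appears, and the position of that selector afterwards. It then reads the pairs $y_\xi,y_{\neg\xi}$, recording which of the $M+1$ conjunctions it is evaluating and the first entry of the current pair. With one rejecting node per level, the width is at most $2M+3$.

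The function $f\up$ equals $A\land(x_0\lor\bigvee_sT_s)$ if no selector is 0, equals $A\land T_s$ if only $z_s$ is 0, and equals 0 otherwise. So $x_0$ is relevant iff some $\mbf{y}$ satisfies $A$ and falsifies every $T_s$. The indicator vector of the true literals of a model of $\Phi$ is such a $\mbf{y}$. Conversely, given such a $\mbf{y}$, choose for each variable a literal $\ell$ with $y_\ell=1$, and make it true. If this assignment falsified $\omega_s$, we would have $T_s=1$. Hence $x_0$ is relevant iff $\Phi$ is satisfiable.

The same three cases show that
\[
f\up|_{x_0=1}=A\land\bigwedge\nolimits_{s<s'}(z_s\lor z_{s'})
\land\bigwedge\nolimits_{s}\bigwedge\nolimits_{\ell\in\omega_s}(z_s\lor y_{\neg\ell}).
\]
Every clause of this formula consists of two distinct features. By~\eqref{eq:waxp}, these pairs are exactly the AXp's that do not contain $x_0$. \qed
\end{proof}

\begin{corollary}\label{cor:enum}
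Unless $\mathrm{P}=\mathrm{NP}$, no algorithm lists all the AXp's of an instance of an OBDD classifier in time polynomial in the total size of its input and output.
\end{corollary}

\begin{proof}
Run such an algorithm on the classifier of Proposition~\ref{prop:list}, for as many steps as its time bound allows when the output consists of the known pairs. Then $\Phi$ is unsatisfiable iff the algorithm halts within this time, having listed exactly those pairs. \qed
\end{proof}

\subsection{Feature Relevancy: Tight Lower Bounds}\label{ssec:tight}

To match the bound $W(w,k)$, a reduction must encode almost $\log W(w,k)$ variables in an OBDD with width $w$ and $k$ binate features. The idea is the following. The binate features select one of several monotonic tests, and leaving them free runs all the tests at once. The variables are split into blocks, and an assignment to a block is encoded by a set of $h$ out of $a$ nodes. Each test remembers one element of that set. Since the tests of a block share their $a$ nodes, they jointly store about $\log\binom{a}{h}$ bits.

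\begin{proposition}\label{prop:gadget}
Let $p,a,h,b,k$ be positive integers with $2^b\le\binom{a}{h}$ and $ph\le2^k\le pa$. Let $\lambda=1$ if $h=1$, and $\lambda=2^b$ otherwise. Let $\Phi$ be a CNF formula with at most $pb$ variables and with nonempty clauses $\omega_1,\ldots,\omega_M$. There is an OBDD classifier $\kappa$, with $\kappa(\mbf{0})=0$ and a target feature $x_0$, such that:
\begin{enumerate}[nosep,label=\roman*.]
\item there are at most $1+k+2pb+Mp\lambda$ features, and at most $k$ are binate;
\item $x_0$ is relevant for $(\mbf{0},0)$ iff $\Phi$ is satisfiable; and
\item the width is at most $pa+(h+2)2^b+6$.
\end{enumerate}
\end{proposition}

\begin{proof}
After adding unused variables, split the variables of $\Phi$ into $p$ blocks of size $b$. Fix an injective map $\code$ from $\{0,1\}^b$ to the $h$-element subsets of $[a]$, and let $e_j(\mbf{u})$ be the $j$-th smallest element of $\code(\mbf{u})$. Let $U_{s,i}\subseteq\{0,1\}^b$ be the set of assignments to block $i$ that make some literal of $\omega_s$ true. Define a family of at most $\lambda$ subsets of $[a]$ by
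\[
\fml{Q}_{s,i}=
\begin{cases}
\bigl\{\{e_1(\mbf{u})\mid\mbf{u}\in U_{s,i}\}\bigr\} & \text{if } h=1,\\
\{\code(\mbf{u})\mid\mbf{u}\in U_{s,i}\} & \text{if } h>1.
\end{cases}
\]
The codes are distinct sets of the same size. Hence, in both cases,
\begin{equation}\label{eq:code}
\mbf{u}\in U_{s,i}\quad\text{iff}\quad
\code(\mbf{u})\subseteq E\text{ for some }E\in\fml{Q}_{s,i}.
\end{equation}

\emph{The classifier.} The features are the target $x_0$, selectors $\mbf{z}=(z_1,\ldots,z_k)$, a pair $(y_{i,l},y'_{i,l})$ for each $i\in[p]$ and $l\in[b]$, and a feature $q_{s,i,E}$ for each $s\in[M]$, $i\in[p]$ and $E\in\fml{Q}_{s,i}$. Let
\[
G=\bigwedge_{i,l}(y_{i,l}\lor y'_{i,l})\;\land\;
\bigwedge_{s}\;\bigvee_{i,\;E\in\fml{Q}_{s,i}}q_{s,i,E}.
\]
Call a pair \emph{proper} if its two entries differ. For $i\in[p]$ and $j\in[h]$, define a test $g_{i,j}$ as follows. If some pair of block $i$ is improper, then $g_{i,j}$ is the common value of the entries of the first improper pair of that block. Otherwise, let $\mbf{u}_i=(y_{i,1},\ldots,y_{i,b})$, and put
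\begin{equation}\label{eq:test}
g_{i,j}=\bigvee\bigl\{q_{s,i,E}\bigm| s\in[M],\ E\in\fml{Q}_{s,i},\ e_j(\mbf{u}_i)\notin E\bigr\}.
\end{equation}
Since $ph\le2^k$, reduction modulo $ph$ gives a surjection $\sigma:\{0,1\}^k\to[p]\times[h]$. The classifier is
\[
\kappa=g_{\sigma(\mbf{z})}\lor\bigl(x_0\land[\mbf{z}=\mbf{1}]\land G\bigr).
\]
It satisfies $\kappa(\mbf{0})=0$ and $\kappa(\mbf{1})=1$.

\emph{Property i.} The number of features is as stated. We show that each $g_{i,j}$ is monotonic. Let $\mbf{x}\le\mbf{x}'$ with $g_{i,j}(\mbf{x})=1$, and consider the pairs of block $i$.

Suppose that $\mbf{x}$ has an improper pair. The first one is then $(1,1)$, say at position $l$. So $\mbf{x}'$ has $(1,1)$ at position $l$ and no $(0,0)$ before it, whence $g_{i,j}(\mbf{x}')=1$. Suppose instead that all the pairs of $\mbf{x}$ are proper. Then $\mbf{x}'$ has no pair $(0,0)$. If it has a pair $(1,1)$, then $g_{i,j}(\mbf{x}')=1$. If not, it has the same $\mbf{u}_i$ as $\mbf{x}$, and the disjunction~\eqref{eq:test} remains true.

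Since $G$ is also monotonic, only the selectors can be binate in $\kappa$.

\emph{Property ii.} By the monotonicity just proved,
\[
f\up=\bigvee\nolimits_{\mbf{z}'\le\mbf{z}}g_{\sigma(\mbf{z}')}
\;\lor\;\bigl(x_0\land[\mbf{z}=\mbf{1}]\land G\bigr).
\]
This can depend on $x_0$ only at points with $\mbf{z}=\mbf{1}$, where the first disjunction includes every test. Thus $x_0$ is relevant iff there is a point at which
\begin{equation}\label{eq:witness}
G=1\qquad\text{and}\qquad g_{i,j}=0\ \text{ for all } i\in[p],\ j\in[h].
\end{equation}

Let $(\mbf{u}_1,\ldots,\mbf{u}_p)$ be a model of $\Phi$, and encode it by proper pairs. For each $s$, use~\eqref{eq:code} to choose $i$ and $E\in\fml{Q}_{s,i}$ with $\code(\mbf{u}_i)\subseteq E$, and set $q_{s,i,E}=1$. Set the other $q$-features to 0. Then $G=1$, and no chosen feature occurs in a disjunction~\eqref{eq:test}. So~\eqref{eq:witness} holds.

Conversely, assume~\eqref{eq:witness}. As $G=1$, no pair is $(0,0)$. As $g_{i,1}=0$, it follows that no pair of block $i$ is $(1,1)$. All pairs are therefore proper, and they define $\mbf{u}_1,\ldots,\mbf{u}_p$. For each $s$, $G=1$ provides a feature $q_{s,i,E}$ with value 1. Since $g_{i,j}=0$, we have $e_j(\mbf{u}_i)\in E$ for every $j\in[h]$. Hence $\code(\mbf{u}_i)\subseteq E$, and $\mbf{u}_i$ satisfies $\omega_s$ by~\eqref{eq:code}.

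\emph{Property iii.} The OBDD reads $x_0$, then the selectors, then the pairs block by block, and finally the $q$-features clause by clause. While it reads the selectors, it records their values, and it records $x_0$ only as long as they are all 1. This takes at most $2^k+1\le pa+1$ nodes per level.

Afterwards, it evaluates the selected test $g_{i,j}$ with four kinds of nodes:
\begin{itemize}[nosep]
\item Before block $i$ is reached, the node records $(i,j)$.
\item While block $i$ is partly read, and no improper pair has been found in it, the node records $(i,j)$ and the values $y_{i,l}$ read so far.
\item After block $i$ has been read and found proper, the node records only $(i,e)$, where $e=e_j(\mbf{u}_i)$. This suffices because~\eqref{eq:test} depends on $j$ and $\mbf{u}_i$ only through $e$. The test takes the value 1 on reading $q_{s,i,E}=1$ with $e\notin E$, and it takes the value 0 if this never happens.
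\item Once the value of the test has been found, the node records only that value.
\end{itemize}
At any level, each unread block contributes $h\le a$ nodes, and each fully read block contributes at most $a$. At most one block is partly read, and it contributes at most $h2^b$. So all the tests together use at most $pa+h2^b+2$ nodes per level. A single test uses at most $2^b+2$ of them.

If $x_0=1$ and $\mbf{z}=\mbf{1}$, the OBDD must also evaluate $G$. Each clause of $G$ consists of consecutive features, so one bit suffices to record whether the current clause is already satisfied. This bit is paired with the nodes of the single test $g_{\sigma(\mbf{1})}$, which adds at most $2(2^b+2)$ nodes per level. If a clause of $G$ is falsified, the bit is dropped and the OBDD continues in the nodes counted above. If no clause is falsified, the output is 1. The total is at most $pa+(h+2)2^b+6$. \qed
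\end{proof}

Next, the parameters are chosen so that almost nothing is lost, uniformly in $w$ and $k$.

\begin{proposition}\label{prop:param}
For every $\delta\in(0,1)$ there is a $w_0\ge2$ with the following property. Let $w\ge w_0$, $k\ge1$ and $W=W(w,k)$. Satisfiability of a CNF formula with at most $(1-\delta)\log W$ variables and $M\ge1$ nonempty clauses reduces to FRP for an OBDD with width at most $w$, at most $k$ binate features, and $O(M\log W)$ features. The reduction takes time $w(M+\log W)^{O(1)}$. The hidden constants depend only on $\delta$.
\end{proposition}

\begin{proof}
Let $r=2^k$ and $L=2^{\lceil5/\delta\rceil}\ge64$. We apply Proposition~\ref{prop:gadget} in one of two ways.

\emph{Case 1: $r\le w/L$.} Let $\rho=\log(w/r)\ge\log L$, and take
\[
h=1,\qquad p=r,\qquad b=\lfloor\rho\rfloor-2\ge4,\qquad a=2^b.
\]
Then $2^b=\binom{a}{h}$ and $ph=2^k\le pa$. As $r\ge2$ and $r2^b\le w/4$, the width is at most $(r+3)2^b+6\le3r2^b\le w$. The standard estimates $(w/r)^r\le W\le(\mathrm{e}w/r)^r$ give $r\rho\le\log W\le r(\rho+2)$. Therefore $pb\le\log W$, and
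\[
pb\ge r(\rho-3)\ge\Bigl(1-\frac{5}{\rho+2}\Bigr)\log W\ge(1-\delta)\log W .
\]
Since $\lambda=1$ and $k\le p$, there are $O(M\log W)$ features.

For the running time, identify $[a]$ with $\{0,1\}^b$, and let $\code(\mbf{u})=\{\mbf{u}\}$. The single set $E\in\fml{Q}_{s,i}$ need not be listed, because testing $e\in E$ amounts to testing whether an assignment to block $i$ satisfies $\omega_s$. Each edge of the OBDD is thus computed in time polynomial in $M+\log W$.

\emph{Case 2: $r>w/L$.} Let $\alpha=\min(r/w,1/2)$, so that $1/L\le\alpha\le1/2$, and let $H$ be the binary entropy function. The entropy bound on binomial sums gives $\log W\le wH(\alpha)$; for $\alpha=1/2$, this is just $W\le2^w$.

Choose an integer $a\ge L$, depending only on $\delta$, such that
\[
\Bigl\lfloor\log\binom{a}{\lfloor\beta a\rfloor}\Bigr\rfloor\ge(1-\delta/2)\,aH(\beta)
\qquad\text{whenever } 1/L\le\beta\le1/2 .
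\]
This is possible because $\log\binom{a}{h}\ge aH(h/a)-\log(a+1)$, $H$ is uniformly continuous, and $H(\beta)\ge H(1/L)>0$. Take
\[
h=\lfloor\alpha a\rfloor,\qquad
b=\Bigl\lfloor\log\binom{a}{h}\Bigr\rfloor,\qquad
p=\Bigl\lfloor\frac{w-(a+2)2^a-6}{a}\Bigr\rfloor .
\]
Then $1\le h\le a/2$ and $1\le b\le a$. Choose $w_0$ large enough that $pa\ge(1-\delta/2)w$ for all $w\ge w_0$. It follows that
\[
pb\ge(1-\delta/2)^2\,wH(\alpha)\ge(1-\delta)\log W .
\]
Let $k'$ be the least positive integer with $ph\le2^{k'}$. Since $ph\le\alpha w\le r$, we have $k'\le k$. Also, $2^{k'}\le2ph\le pa$. So Proposition~\ref{prop:gadget} applies with $k'$ selectors, and the width is at most $w$ by the choice of $p$.

As $a$ is a constant, there are $O(Mw)$ features, and the OBDD is built in time polynomial in $M+w$. Finally, $W\ge2^{\min(w,r)}-1$ and $r>w/L$ imply $w=O(\log W)$. \qed
\end{proof}

We can now prove the main result. The number of binate features may depend on the width in any easily computed way that has no upward jumps larger than 1.

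\begin{proposition}[Tight Lower Bound]\label{prop:seth}
Let $k(w)$ be a positive integer function, computable in time polynomial in $\log w$, with $k(w+1)\le k(w)+1$. Under SETH, there is no $\varepsilon>0$ and no algorithm that, given $w$ and an OBDD classifier with width at most $w$ and at most $k(w)$ binate features, decides FRP in time
\[
W(w,k(w))^{1-\varepsilon}\,m^{O(1)} .
\]
\end{proposition}

\begin{proof}
Suppose that there is such an algorithm. We may assume $\varepsilon\le1/2$. Let $\delta=\varepsilon/2$, take $w_0$ from Proposition~\ref{prop:param}, and write $W_w=W(w,k(w))$.

The number $W(w,k)$ counts the nonempty subsets of $[w]$ of size at most $2^k$. It is therefore nondecreasing in $k$, and for $k\ge1$,
\[
W(w,k)\ge\frac{w(w+1)}{2},\quad\;
W(w+1,k)\le2W(w,k)+1,\quad\;
W(w,k+1)\le W(w,k)^2 .
\]
For $w\ge2$, this gives $W_w\ge3$, $w\le\sqrt{2W_w}$, and $W_{w+1}\le(2W_w+1)^2\le W_w^4$.

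Let $\Phi$ be a CNF formula with $n\ge\log W_{w_0}$ variables. Starting from $w_0$, increase $w$ until $W_w\le2^n<W_{w+1}$. This takes time $2^{n/2}n^{O(1)}$. The resulting value $W=W_w$ satisfies $2^{n/4}<W\le2^n$.

Let $n'=\lfloor(1-\delta)\log W\rfloor$, and try all assignments to $n-n'$ of the variables. If the residual formula has no clause or has an empty clause, decide it directly. Otherwise, apply Proposition~\ref{prop:param} and then the assumed algorithm. Up to a factor polynomial in the size of $\Phi$, the total time of these calls is
\[
2^{n-n'}\bigl(w+W^{1-\varepsilon}\bigr)
=O\bigl(2^n\,W^{-(1-\delta)}\,W^{1-\varepsilon}\bigr)
=O\bigl(2^nW^{-\varepsilon/2}\bigr)
=O\bigl(2^{(1-\varepsilon/8)n}\bigr).
\]
The exponent does not depend on the size of the clauses, and so SETH fails. \qed
\end{proof}

\begin{corollary}\label{cor:seth}
Under SETH, the following hold for every $\varepsilon>0$.
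\begin{enumerate}[nosep,label=\roman*.]
\item For OBDDs of width at most $w$, FRP cannot be decided in time $(2-\varepsilon)^wm^{O(1)}$, even with at most $\lceil\log w\rceil$ binate features.
\item Fix $k\ge1$, and consider classifiers with at most $k$ binate features. FRP cannot be decided in time $w^{2^k-\varepsilon}m^{O(1)}$ for OBDDs of width at most $w$, nor in time $N^{2^k-\varepsilon}m^{O(1)}$ for SDDs or structured d-DNNFs of size $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $k(w)=\max(1,\lceil\log w\rceil)$, we have $W(w,k(w))=2^w-1$. For constant $k$, we have $W(w,k)=\Theta(w^{2^k})$. Moreover, an OBDD of width $w$ gives an SDD of size $O(mw)$. \qed
\end{proof}

In particular, the exponent in Proposition~\ref{prop:count} is optimal. The construction also has a consequence that needs no hypothesis.

\begin{corollary}\label{cor:log}
FRP is NP-complete for OBDD classifiers with at most $\log m$ binate features.
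\end{corollary}

\begin{proof}
For a formula with $n\ge2$ variables, apply Proposition~\ref{prop:gadget} with $p=n$, $a=2$, $h=b=1$ and $k=\lceil\log n\rceil$. The OBDD has width at most $2n+12$, and is built in polynomial time. It has $m\ge2n$ features, and so $k\le\log m$. \qed
\end{proof}

\section{Feature Relevancy: An Optimal Algorithm}\label{sec:alg}

This section describes an algorithm for OBDDs that matches Proposition~\ref{prop:seth}. It builds an OBDD for $f\up$ by the subset construction, and then reads off the features on which $f\up$ depends. The sets of nodes stay small because, by~\eqref{eq:unate}, they need to grow only at binate features. Starting from the OBDD for $f$, there are three steps.

\subsubsection{Classifying the features.}
For any two nodes $u,u'$ of the same level, decide whether $u\le u'$ as functions. For terminals, compare the labels. For other nodes, $u\le u'$ iff $u^0\le(u')^0$ and $u^1\le(u')^1$, so the relation can be computed bottom-up. A feature is positive iff $u^0\le u^1$ for every node $u$ that tests it, and it is negative iff $u^1\le u^0$ for every such node. This gives $\fml{B}$, $\fml{P}$ and $\fml{N}$.

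\subsubsection{Building the new diagram.}
Each node of the new OBDD is a set $S$ of nodes from one level of the old OBDD. The new root is the singleton containing the old root. If the level tests feature $i$, the successors of $S$ are
\[
S^0=\{u^0\mid u\in S\},\qquad
S^1=\begin{cases}
\{u^1\mid u\in S\} & \text{if } i\in\fml{P},\\
\{u^0\mid u\in S\} & \text{if } i\in\fml{N},\\
\{u^0\mid u\in S\}\cup\{u^1\mid u\in S\} & \text{if } i\in\fml{B}.
\end{cases}
\]
Only reachable sets are generated. A set of terminals is labeled 1 iff it contains a terminal labeled 1.

\subsubsection{Reporting the relevant features.}
Merge the terminals that have the same label. Then, going up level by level, merge the nodes that have the same ordered pair of successors~\cite{bryant}. Report feature $i$ iff some node that tests $i$ is left with two different successors.

\begin{example}
For Example~\ref{ex:run}, name each node by the function that it computes. The new level 1 consists of $\{x_2\}$ and $\{x_2,\,(x_2\land x_3)\lor x_4\}$. Level 2, which tests $x_3$, consists of $\{0\}$, $\{1\}$, $\{0,x_4\}$ and $\{1,\,x_3\lor x_4\}$. Only the last of these sets has different successors, namely $\{1,x_4\}$ and $\{1\}$. Both compute the constant 1, and so they are merged. Feature 3 is not reported, in agreement with Example~\ref{ex:axp}.
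\end{example}

\begin{proposition}\label{prop:alg}
Let $k\ge1$ and $W=W(w,k)$. For an OBDD classifier with width at most $w$ and at most $k$ binate features, the algorithm reports exactly the relevant features, in time $mW(\log W)^{O(1)}$.
\end{proposition}

\begin{proof}
Let $\mbf{x}$ assign the first $j$ features. By induction on $j$, the set that $\mbf{x}$ reaches in the new OBDD consists of the old nodes reached by the partial assignments $(\mbf{z},\mbf{x}_{\fml{P}},\mbf{0}_{\fml{N}})$ with $\mbf{z}\le\mbf{x}_{\fml{B}}$. Taking $j=m$ and using~\eqref{eq:unate}, the new OBDD computes $f\up$.

After merging, different nodes of a level compute different functions, by induction from the terminals upwards. All nodes are reachable. So a feature is reported iff $f\up$ depends on it, and Proposition~\ref{prop:dep} gives correctness.

The first step takes time $O(mw^2)$, and $w^2\le2W$. Every generated set is nonempty and has at most $\min(w,2^k)\le\log(W+1)$ elements. By~\eqref{eq:W}, each level has at most $W$ such sets. Removing duplicate sets and merging nodes are both done by sorting, in time $W(\log W)^{O(1)}$ per level. \qed
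\end{proof}

The algorithm does not need to know $k$, and it always runs in time $2^w\,m\,w^{O(1)}$. It also shows that Proposition~\ref{prop:everyorder} and Corollary~\ref{cor:log} describe different sources of hardness. If the binate features come last in the order, then all sets are singletons until those features are reached, and each level has at most $2^kw$ sets. For such an order, the running time is polynomial when $k=O(\log m)$.

\section{Related Work}\label{sec:relw}

Relevancy is tractable for decision trees~\cite{hiims,audemard}, and $\Sigma_2^{\mathrm{P}}$-hard for DNF classifiers~\cite{hiims}. For SDDs, membership in NP and SAT encodings were given in~\cite{hms}. The closest work is~\cite{source}, which proves NP-hardness for FBDDs and for monotonic classifiers. The FBDDs constructed there have at most one binate feature. By Proposition~\ref{prop:alg}, they cannot be converted into OBDDs in polynomial time unless $\mathrm{P}=\mathrm{NP}$, so different instances were needed for the ordered case left open in~\cite{capdevielle}. The reduction of~\cite{source} for monotonic classifiers doubles the number of variables, and so yields a SETH lower bound with base $\sqrt2$. Corollary~\ref{cor:m} raises the base to 2.

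De Colnet and Marquis~\cite{dcm} showed that enumerating the AXp's of an OBDD or of a decision tree is at least as hard as enumerating the minimal transversals of a hypergraph. The latter problem can be solved in output-quasi-polynomial time. For OBDDs, Corollary~\ref{cor:enum} replaces this evidence by the assumption $\mathrm{P}\ne\mathrm{NP}$. Ordyniak et al.~\cite{ordyniak} studied the parameterized complexity of finding minimal and smallest explanations for OBDDs and their ensembles, which are different queries.

The upper bounds build on known ideas. Up to complementation, $f\up$ is the complete reason of Darwiche and Hirth~\cite{dh}. Capelli and Mengel~\cite{cm} used the subset construction to eliminate quantifiers from OBDDs of bounded width. Arenas et al.~\cite{arenas} applied it to show that every fixed query of their first-order explainability language is tractable on such OBDDs. Tractability for bounded width is thus not claimed as new. Section~\ref{sec:alg} adds the dependence on the binate features, and Section~\ref{ssec:tight} proves optimality. Comparing the model counts of two cofactors, as in Proposition~\ref{prop:count}, is the usual way of computing the influence of a variable on a monotonic function.

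The reductions also borrow several devices. The use of two features per variable, and of a target feature that guards a positive CNF, follows the proof for monotonic classifiers in~\cite{source}. Encoding blocks of variables is a standard technique for SETH lower bounds~\cite{pw,lms}, and codes made of sets of equal size appear in~\cite{cygan}. Assigning one automaton to each block is familiar from lower bounds for the intersection of automata~\cite{ow}. Proposition~\ref{prop:gadget} places all of these automata in one deterministic diagram, with shared nodes and few binate features.

\section{Conclusions}\label{sec:conc}

This paper shows that feature relevancy is NP-complete for OBDDs and SDDs, and that it remains so for classifiers with linear width under every variable order. For OBDDs of width $w$ with at most $k\ge1$ binate features, the paper gives an algorithm whose running time is quasi-linear in $W(w,k)$, and proves that its exponent is optimal under SETH. For fixed $k$, the optimal exponent $2^k$ carries over to SDDs and structured d-DNNFs. A natural next question is the exact dependence on the width for these tree-structured languages when $k$ is unbounded.

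\end{document}
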